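# Implicit Bias of Gradient Regularization: A Short Proof by the Chain Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient regularization (GR) changes which global minimum a training algorithm selects. Karakida, Takase, Hayase and Osawa (2023) quantified this effect in diagonal linear networks. They showed that GR rescales the effective initialization, and found how the rescaling depends on the ascent step of the finite-difference computation. In this study, we give a simpler, self-contained proof of their theorem. The ascent step is a step backward in time, up to the regularization term itself. As a result, one use of the chain rule and one estimate replace the expansions and term-by-term bounds of the original argument. We recover the full statement, with the same coefficients and an exact remainder. Separately, we show that its assumptions hold automatically when the data can be interpolated and the regularization is weak enough.

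## 1 Introduction

An overparameterized model can fit its training data in many ways, and regularization influences which fit is found. GR adds the squared norm of the loss gradient to the objective, and has been reported to improve test performance (Barrett & Dherin, 2021; Smith et al., 2021). Its update can be computed from two gradients separated by an ascent step of size $\varepsilon$. Karakida et al. (2023) observed that the sign and size of this step matter. Their main theorem (Theorem 4.3) explains this in a diagonal linear network (DLN): GR selects the solution that ordinary gradient flow would select from a rescaled initialization, and the rescaling contains a term proportional to $\varepsilon$ that is fixed before training starts.

Two points invite a second look. First, that term is obtained by a long calculation. The regularized dynamics are expanded in three successive sets of variables until a time derivative can be recognized, and the leftover terms are then bounded one by one. Second, the theorem assumes convergence and uniform bounds on the trajectory.

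We address these points as follows:

- We prove the theorem without those expansions. The time derivative comes directly from the chain rule, and a single estimate controls everything else (Theorem 3.2). The whole proof is in Section A.1 and uses only elementary calculus and linear algebra.
- The proof gives an exact remainder, from which the known bounds for forward and backward differences can be read off (Proposition 3.3).
- We verify the assumptions for small regularization coefficients (Proposition 3.4). This supplement is not used in the proof of the theorem.

## 2 Preliminaries

### 2.1 Gradient Regularization

For a loss $\mathcal L$ and a coefficient $\gamma>0$, the GR objective is $\mathcal L+\frac{\gamma}{2}\|\nabla\mathcal L\|^2$. The finite-difference method replaces the gradient of $\frac12\|\nabla\mathcal L\|^2$ by

$$
\Delta R=\frac{\nabla\mathcal L(w^*)-\nabla\mathcal L(w)}{\varepsilon},\qquad w^*=w+\varepsilon\nabla\mathcal L(w). \tag{1}
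$$

The case $\varepsilon>0$ is called forward GR (F-GR), and $\varepsilon<0$ is called backward GR (B-GR). At $\varepsilon=0$ we define $\Delta R$ by its limit $(\nabla^2\mathcal L)\nabla\mathcal L$, which is what double backpropagation computes. We treat all three cases through the flow

$$
\dot w=-\nabla\mathcal L-\gamma\,\Delta R. \tag{2}
$$

### 2.2 Related Work

Woodworth et al. (2020) characterized the limit of gradient flow in DLNs. They wrote the weights as exponentials and matched the resulting hyperbolic sine with the optimality condition of a convex problem. Andriushchenko & Flammarion (2022) extended this argument to unnormalized sharpness-aware minimization (SAM), which is the case $\gamma=\varepsilon$ of (2).

The closest work is Karakida et al. (2023), whose arXiv numbering we follow. They allowed independent $\gamma$ and $\varepsilon$, and discovered that the term of first order in $\varepsilon$ reduces to a boundary term. We know of no other proof of their theorem. We keep the exponential representation from these three papers. Our contribution is a direct route to the boundary term and its error, which make up the technical part of the original proof.

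We also borrow two standard ideas. Following a time-dependent potential and then passing to the limit appears in Pesme et al. (2021) and Even et al. (2023); see Papazov et al. (2024) for momentum and Jacobs et al. (2025) for explicit penalties. Proposition 3.4 uses the path-length argument under a local Polyak–Łojasiewicz inequality, as in Oymak & Soltanolkotabi (2019) and Chatterjee (2022).

Later studies of SAM in diagonal networks concern other questions, such as random perturbations (Clara et al., 2025) and the effect of depth (Moon et al., 2026).

## 3 Implicit Bias in Diagonal Linear Networks

### 3.1 Setting

We write $\circ$ for the entry-wise product. Powers, quotients and scalar functions of vectors also act entry-wise. Given data $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$, the DLN has parameters $w=(w_+,w_-)\in\mathbb R^{2d}$, with predictor and loss

$$
\beta=w_+^2-w_-^2,\qquad \mathcal L(w)=\frac{1}{4n}\|X\beta-y\|^2.
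$$

The flow (2) starts from $w_+(0)=w_-(0)=\alpha_0$, where $\alpha_0$ has no zero entry. The two blocks of the gradient are

$$
(\nabla\mathcal L)_\pm=\pm\, g\circ w_\pm,\qquad g=g(w):=\frac1nX^\top(X\beta-y). \tag{3}
$$

We also put $Z=X^\top X/n$. For a vector $\alpha$ with no zero entry, define

$$
\phi_\alpha(\beta)=\sum_{i=1}^d\alpha_i^2\,q(\beta_i/\alpha_i^2),\qquad q(z)=2-\sqrt{4+z^2}+z\operatorname{arcsinh}(z/2).
$$

Since $q'(z)=\operatorname{arcsinh}(z/2)$, the potential $\phi_\alpha$ is strictly convex and

$$
\nabla\phi_\alpha(\beta)=\operatorname{arcsinh}\big(\beta/(2\alpha^2)\big). \tag{4}
$$

Let $\beta_\infty(\alpha)$ denote its minimizer subject to $X\beta=y$. Gradient flow without GR selects $\beta_\infty(\alpha_0)$. Small $\alpha$ gives an L1-type bias, known as the rich regime, and large $\alpha$ gives an L2-type bias (Woodworth et al., 2020).

### 3.2 Results

We use the hypotheses of Karakida et al. (2023, Assumption 4.2).

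**Assumption 3.1.** *There are constants $M$ and $\overline R$, not depending on $\gamma$ or $\varepsilon$, such that the solution of (2) satisfies:*

*(i) $\beta(t)$ has a limit $\beta(\infty)$ with $X\beta(\infty)=y$;*

*(ii) $\|w(t)\|\le M$ for all $t\ge0$;*

*(iii) $\int_0^\infty\mathcal L(w(t))\,dt\le\overline R$.*

**Theorem 3.2.** *Fix any $\bar\varepsilon>0$. For all $\gamma>0$ and $|\varepsilon|\le\bar\varepsilon$ at which Assumption 3.1 holds, we have $\beta(\infty)=\beta_\infty(\alpha_{GR})$, where*

$$
\alpha_{GR}=\alpha_0\circ\exp\!\big(-\gamma(c_0+\varepsilon c_1+\varepsilon^2c_2)+\gamma^2\varepsilon\,c_3\big) \tag{5}
$$

*and*

$$
\begin{aligned}
c_0&=\int_0^\infty g^2\,dt, & c_1&=\tfrac12\,g(w(0))^2,\\
c_2&=\int_0^\infty g\circ Z(g^2\circ\beta)\,dt,\qquad & c_3&=\int_0^\infty g\circ (J\Delta R)\,dt .
\end{aligned}
$$

*Here $J$ is the Jacobian of $g$ at $w(t)$. The integrals converge absolutely, and their norms are at most a constant $C>0$ depending only on $X,y,M,\overline R,\bar\varepsilon$. In particular, the last term in the exponent is $\mathcal O(\gamma^2)$, uniformly in $\varepsilon$.*

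The proof is in Section A.1. This statement contains Theorem 4.3 of Karakida et al. By (3), $c_0$ and $c_1$ are their coefficients, and $c_2$ is the vector $\Psi_2/n^4$ of their proof. As in their theorem, the integrals are taken along the regularized trajectory, so they depend on $\gamma$ and $\varepsilon$. In contrast, $c_1=(X^\top y)^2/(2n^2)$ depends only on the data.

Their bounds for F-GR and B-GR (Proposition 4.4 and the inequality following it) need no further estimates; see Section A.2.

**Proposition 3.3.** *In the setting of Theorem 3.2, each coordinate $i$ satisfies*

$$
\begin{aligned}
\alpha_{GR,i}/\alpha_{0,i}&\le\exp(-\gamma\varepsilon c_{1,i}/2) &&\text{if } \varepsilon>0 \text{ and } \varepsilon+\gamma\le c_{1,i}/(2C),\\
\alpha_{GR,i}/\alpha_{0,i}&\ge D^\gamma\exp(\gamma|\varepsilon|c_{1,i}) &&\text{if } \varepsilon<0 \text{ and } \gamma\le1,
\end{aligned}
$$

*where $D=\exp(-C(1+\bar\varepsilon+\bar\varepsilon^2))$.*

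Finally, for small $\gamma$ the only hypothesis needed is that an interpolating solution exists. We prove this in Section A.3.

**Proposition 3.4.** *Suppose that $X\beta=y$ is solvable, and fix $\bar\varepsilon>0$. There is $\bar\gamma>0$, depending only on $X,y,\alpha_0,\bar\varepsilon$, such that Assumption 3.1 holds for all $0<\gamma\le\bar\gamma$ and $|\varepsilon|\le\bar\varepsilon$.*

### 3.3 Ascent as a Step Backward in Time

Both the original proof and ours must evaluate the integral of $g(w)\circ g(w^*)$ over time. For its first-order part in $\varepsilon$, Karakida et al. (2023, Section C.1.3) proceed in four stages:

1. They expand the equation for $w$ in powers of $\gamma$ and $\varepsilon$.
2. They convert it into an equation for $\beta$ with three correction terms $Q_1,Q_2,Q_3$.
3. They derive an equation for $(X^\top(X\beta-y))^2$ and recognize the desired integrand in it.
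4. They bound $Q_1$, $Q_2$ and $Q_3$ separately.

The match found in the third stage does not depend on the algebra of DLNs. For any loss, (1) and (2) give

$$
w^*=w-\varepsilon\dot w-\gamma\varepsilon\,\Delta R .
$$

Thus the leading change in $g$ under the ascent step is $-\varepsilon\dot g$, and $-\varepsilon\, g\circ\dot g$ integrates to $\varepsilon c_1$. This explains why $c_1$ depends only on the start of training, and why its effect is reversed for B-GR.

In the proof, the identity $\dot g=J\dot w$ replaces the first three stages, and $J$ is never computed. The bound $\Delta R=\mathcal O(\|g\|)$ replaces the fourth. We also avoid constructing a Lagrange multiplier as an improper integral of the residuals. The convergence of that integral would need its own argument, because (iii) controls only their squares.

## 4 Discussion

The implicit bias of GR in DLNs rests on two facts. The flow changes $\log(w_+/w_-)$ only within the row space of the data, which determines the form of the potential. The ascent step looks backward along the trajectory, which determines the coefficient $c_1$. The second fact holds for any smooth model, so it may help in studying how GR changes other conserved quantities of gradient flow.

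The threshold $\bar\gamma$ in Proposition 3.4 depends on the initialization, and we do not claim that it covers the values used in practice. The sign of $c_2$, which matters for large ascent steps, also remains undetermined.

# Appendices

## A Analysis of the Regularized Flow

### A.1 Proof of Theorem 3.2

**Form of the trajectory.** The map $g$ is quadratic, with $g(w+v)=g+Jv+Z(v_+^2-v_-^2)$. Taking $v=\varepsilon\nabla\mathcal L$ and using (3), we get

$$
g(w^*)=g+\varepsilon h,\qquad h:=J\nabla\mathcal L+\varepsilon Z(g^2\circ\beta). \tag{S.1}
$$

Since $w^*_\pm=(1\pm\varepsilon g)\circ w_\pm$, applying (3) at $w^*$ and at $w$ gives

$$
(\Delta R)_\pm=(\psi\pm h)\circ w_\pm,\qquad \psi:=g\circ(g+\varepsilon h). \tag{S.2}
$$

This also holds at $\varepsilon=0$, by continuity. The flow therefore reads $\dot w_\pm=(-\gamma\psi\mp(g+\gamma h))\circ w_\pm$, and so

$$
w_\pm(t)=\alpha(t)\circ e^{\pm u(t)},\qquad \alpha(t):=\alpha_0\circ e^{-\gamma\int_0^t\psi\,ds},\qquad u(t):=-\int_0^t(g+\gamma h)\,ds. \tag{S.3}
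$$

**Evaluation of the exponent.** By the chain rule and (2), $J\nabla\mathcal L=-\dot g-\gamma J\Delta R$. Substituting this into $h$ gives

$$
\psi=g^2-\varepsilon\,g\circ\dot g+\varepsilon^2\,g\circ Z(g^2\circ\beta)-\gamma\varepsilon\,g\circ(J\Delta R). \tag{S.4}
$$

Since $g\to0$ by (i), the second term integrates over $[0,\infty)$ to $\varepsilon c_1$. The other three terms contain the integrands of $c_0$, $c_2$ and $c_3$.

When $w$ and $\varepsilon$ range over bounded sets, $g$, $\beta$ and $J$ are bounded. Then (3), (S.1) and (S.2) show in turn that

$$
\nabla\mathcal L,\quad Z(g^2\circ\beta),\quad h,\quad \Delta R\quad\text{are all }\ \mathcal O(\|g\|). \tag{S.5}
$$

None of these functions of $(w,\varepsilon)$ involves $\gamma$. By (ii), the three integrands are thus $\mathcal O(\|g\|^2)$, with constants depending only on $X,y,M,\bar\varepsilon$. Since $\|g\|^2\le4\|X\|^2\mathcal L/n$, (iii) gives absolute convergence and the bound $C$. Integrating (S.4) now shows that $\alpha(t)$ tends to the vector $\alpha_{GR}$ in (5), which has no zero entry.

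**The selected solution.** Let $V$ be the range of $X^\top$. The maps $g$ and $Z$ take values in $V$, and hence so do $J$, $h$ and $u$. By (S.3), $\beta(t)=2\alpha(t)^2\circ\sinh(2u(t))$, so (4) gives

$$
\nabla\phi_{\alpha(t)}(\beta(t))=2u(t)\in V.
$$

As $V$ is closed, letting $t\to\infty$ yields $\nabla\phi_{\alpha_{GR}}(\beta(\infty))\in V=(\ker X)^\perp$. Thus $\beta(\infty)$ is a critical point of the strictly convex function $\phi_{\alpha_{GR}}$ on the affine space $\{X\beta=y\}$. It is therefore the unique minimizer there. ∎

### A.2 Derivation of Proposition 3.3

By (5),

$$
\log(\alpha_{GR,i}/\alpha_{0,i})=-\gamma c_{0,i}-\gamma\varepsilon\,(c_{1,i}+\varepsilon c_{2,i}-\gamma c_{3,i}).
$$

In the first case, $c_{0,i}\ge0$ and the bracket is at least $c_{1,i}-C(\varepsilon+\gamma)\ge c_{1,i}/2$. In the second case, the terms other than $\gamma|\varepsilon|c_{1,i}$ have total absolute value at most $\gamma C(1+\bar\varepsilon+\bar\varepsilon^2)$. ∎

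### A.3 Validity of Assumptions: Proof of Proposition 3.4

If $y=0$, the flow is stationary and the claim is immediate. Otherwise $X\ne0$, and we let $\sigma$ be its smallest nonzero singular value. Put

$$
m=\min_i\alpha_{0,i}^2,\qquad \mu=4m\sigma^2/n,\qquad \mathcal L_0=\mathcal L(w(0)),\qquad \rho=6\sqrt{\mathcal L_0/\mu}.
$$

Let $B$ be the open ball of radius $\rho+1$ about $w(0)$. Formulas (S.1)–(S.3) and (S.5) did not use Assumption 3.1. By (S.2) and (S.5), there is $K>0$ such that

$$
\|\Delta R\|\le K\|g\|,\qquad \|\psi\|\le K\mathcal L\qquad\text{for } w\in B,\ |\varepsilon|\le\bar\varepsilon.
$$

Take

$$
0<\gamma\le\bar\gamma:=\min\Big\{\frac{\sqrt m}{2K},\ \frac{\mu}{8K\mathcal L_0}\Big\}.
$$

The vector field in (2) is polynomial, so it has a unique local solution. Zeros of $\mathcal L$ are equilibria, so $\mathcal L>0$ along this solution. Let $[0,T)$ be the longest interval on which the solution exists, stays in $B$, and satisfies $\min_i\alpha_i(t)^2>m/2$.

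On this interval, $w_+^2+w_-^2\ge2w_+\circ w_-=2\alpha(t)^2\ge m$ entry-wise. The residual $X\beta-y$ lies in the range of $X$, because $y$ does. Hence

$$
\|\nabla\mathcal L\|^2\ge m\|g\|^2\ge\mu\mathcal L .
$$

In particular $\gamma\|\Delta R\|\le\frac12\|\nabla\mathcal L\|$. By (2), this gives $-\dot{\mathcal L}\ge\frac12\|\nabla\mathcal L\|^2$ and $\|\dot w\|\le\frac32\|\nabla\mathcal L\|$. Consequently,

$$
-\dot{\mathcal L}\ge\frac\mu2\,\mathcal L,\qquad -\dot{\mathcal L}\ge\frac13\sqrt{\mu\mathcal L}\,\|\dot w\|. \tag{S.6}
$$

We integrate the first inequality directly, and the second after dividing by $\sqrt{\mathcal L}$:

$$
\int_0^T\mathcal L\,dt\le\frac{2\mathcal L_0}{\mu},\qquad \int_0^T\|\dot w\|\,dt\le\rho. \tag{S.7}
$$

Thus $\|w(t)-w(0)\|\le\rho$ on $[0,T)$, and (S.3) gives

$$
\alpha_i(t)^2\ge m\exp(-4\gamma K\mathcal L_0/\mu)\ge me^{-1/2}>m/2 .
$$

The solution stays in a compact subset of $B$, and the condition on $\alpha(t)$ holds with a fixed margin. A finite $T$ could therefore be increased, so $T=\infty$.

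By (S.7), the trajectory has finite length and hence converges. By (S.6), its loss tends to zero. This proves (i). Conditions (ii) and (iii) hold with $M=\|w(0)\|+\rho$ and $\overline R=2\mathcal L_0/\mu$, neither of which depends on $\gamma$ or $\varepsilon$. ∎
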